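# Sharp identified sets in matching models under symmetry restrictions on taste shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the match surplus in the separable one-to-one matching model with transferable utility. There is one large market, each side has at least two types, and taste shocks have positive densities. Gualdani and Sinha (2023) propose a linear program for the identified set under four nonparametric restrictions on the shocks. I characterise the sharp set under all sixteen combinations of these restrictions through a limit of linear programs. At rational parameter values, the programs never reject a true value and have an explicit error bound. Twelve combinations also admit an exact finite description. For the other four, no finite, data-independent partition of the parameter space can work in general, so the earlier program is not always sharp.

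## 1 Introduction

Data on who marries whom are informative about the gains from marriage. How informative they are depends on what is assumed about unobserved tastes. In a single large market, Logit shocks determine the systematic surplus exactly, whereas unrestricted shocks are compatible with any surplus.

Gualdani and Sinha (2023; hereafter, GuS) study the cases in between. They restrict the differences between taste shocks to be independent of types, symmetric, identically distributed, or jointly distributed in the same way from the viewpoint of every option. Their main result extends a distribution function from a finite grid while respecting the linear identities among the differences. From it they derive a linear program for the identified set and a finite partition of the parameter space.

That extension, however, need not preserve symmetry or equality of distributions away from the grid. What is the identified set when the restrictions hold everywhere? Can linear programming recover it? When does a finite partition exist?

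The first contribution is an extension result that preserves all the restrictions at once, for any number of types and positive shock densities (Proposition 1). It uses a new program whose variables are masses on lattice points with a tie-breaking order. Suppose that utilities lie on a lattice of mesh $h$ and have range $L$, and that shock differences are truncated at $N>L/h$ steps. Then every attainable array of match probabilities is feasible. Conversely, every feasible array is within $L/(hN)$ of the closure of the attainable set. The mesh never needs refining, and the bound does not depend on the number of types. Passing to the limit gives a necessary and sufficient condition for membership in the identified set.

The second contribution is a complete classification under the same assumptions (Proposition 2). A finite partition always exists for twelve of the sixteen combinations and can fail to exist for the other four. These four include a specification used by GuS, for which no finite system of polynomial inequalities describes the model.

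I also give closed forms. In one simulation design of GuS, they shorten two reported surplus intervals by factors of about two and four. That comparison uses the reading of the fourth restriction explained in Section 3.

Section 2 reviews the literature, Section 3 sets out the model, Section 4 gives the results, Section 5 applies them, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature review

The model is due to Choo and Siow (2006). Galichon and Salanié (2022) identify it for any known shock distribution. The absence of empirical content without restrictions goes back to Haile, Hortaçsu, and Kosenok (2008). The closest paper is GuS, who build on Torgovitsky (2019). References to their statements and tables follow the arXiv version of July 2022.

Several papers obtain sharp finite programs by dividing the latent space into cells: Tebaldi, Torgovitsky, and Yang (2023), Mbakop (2023), and Gu, Russell, and Stringham (2025). Proposition 2(a) applies their idea and is included to complete the classification. That approach needs restrictions that reduce to finitely many constraints on cell masses. Proposition 2(c) shows that symmetry and equality of the laws of differences need not reduce in this way. Botosaru, Loh, and Muris (2024) characterise identified sets in general convex models by separating hyperplanes, with a finite-support reduction under finitely many linear restrictions. Here there is a continuum of restrictions. To my knowledge, neither an explicit finite reduction with an error bound nor the classification was available for them.

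Exchangeable shocks imply that utilities and choice probabilities have the same ranking (Manski, 1975, for the i.i.d. case; Goeree, Holt, and Palfrey, 2005; Fox, 2007). Velez and Brown (2019) show that they imply more. The three-option case of Proposition 3(b) is their argument.

The proofs borrow three standard devices. These are rounding with a common random threshold (Bertsimas, Teo, and Vohra, 1999), shifted partitions (Hochbaum and Maass, 1985), and the successive approximation behind the open mapping theorem. That heavy tails relax the restrictions on sums with given marginals is known from Puccetti, Rigo, Wang, and Wang (2019).

## 3 The model

**Assumption 1** (*One large separable market*). There is a continuum of men with types in a finite set $\mathcal X$, and a continuum of women with types in $\mathcal Y=\{1,\dots,r\}$, where $|\mathcal X|\ge2$ and $r\ge2$. Utility is transferable and the matching is stable. Man $i$ of type $x$ and woman $j$ of type $y$ produce $\Phi_{xy}+\epsilon_{iy}+\eta_{xj}$. As singles they receive $\epsilon_{i0}$ and $\eta_{0j}$.

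**Assumption 2** (*Positive densities*). Conditional on type, each agent's vector of shocks has a Lebesgue density that is positive almost everywhere.

I describe the men's side; the women's side is treated identically. Let $n=r+1$, and let $F_x$ be the law of $\epsilon=(\epsilon_0,\dots,\epsilon_r)$ for type $x$. A *pair* $(a,b)$ means either $1\le a<b\le r$, or $a\ge1$ and $b=0$.

The analyst imposes a subset $S$ of the following restrictions, which correspond to Assumptions 5.1–5.4 of GuS.

- **R1.** $F_x$ does not depend on $x$.
- **R2.** Given $x$, the law of $\epsilon_a-\epsilon_b$ is symmetric about zero for each pair.
- **R3.** Given $x$, the law of $\epsilon_a-\epsilon_b$ is the same for all pairs.
- **R4.** Given $x$, the vectors $\Delta^y\epsilon=(\epsilon_y-\epsilon_a:a\ne y)$, with $a$ in increasing order, have the same law for $y=0,\dots,r$.

GuS state R1 for differences, which gives the same choice probabilities. In their footnote illustrating the vectors in R4, each difference keeps a fixed sign. Read literally, this would exclude Logit shocks, which they state satisfy the restriction. I therefore orient each difference from the option $y$. Comparisons with GuS that involve R4 rest on this reading.

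**Lemma 1** (*Exchangeability*). R4 holds if and only if the joint law of the differences is invariant under permutations of the options. Hence R4 implies R2 and R3, and under R4 each $F_x$ may be taken to be exchangeable.

## 4 Identification

### 4.1 Data and parameters of interest

The analyst observes the share $p_{y|x}$ of men of type $x$ who take option $y\in\{0,\dots,r\}$, and the corresponding shares for women.

I use Proposition 1 of Galichon and Salanié (2022) in the form adopted by GuS. The shares arise from a stable matching with surplus $\Phi$ if and only if $\Phi_{xy}=U_{xy}+V_{xy}$ for some $U,V$ with $U_{x0}=V_{0y}=0$, where
$$p_{y|x}=F_x\{e:U_{xy}+e_y>U_{xa}+e_a\ \text{for all }a\ne y\}\tag{1}$$
and $V$ satisfies the analogous equations.

Call $\{F_x\}$ *admissible* if it satisfies Assumption 2 and $S$. Let $P(U)$ be the set of arrays (1) generated by admissible families, and let $\bar P(U)$ be its closure. Both sets are convex and are unchanged by positive rescaling of $U$. The sharp identified set of $U$ is
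$$\mathcal U^*=\{U:p\in P(U)\}.$$
Define $\mathcal V^*$ likewise. The identified set of $\Phi$ consists of the sums $U+V$ with $U\in\mathcal U^*$ and $V\in\mathcal V^*$.

The distance between two arrays is $\max_x\frac12\sum_y|p_{y|x}-p'_{y|x}|$, and "ri" denotes relative interior.

### 4.2 A linear program

The difficulty is already visible when $r=2$. The three differences are then $\xi$, $\zeta$, and $\xi+\zeta$. If they have the same law, $\xi$ and $\zeta$ cannot both lie in $(1,B)$ almost surely, as taking expectations shows. Yet they can do so with probability close to one when $B$ is large. Detecting how close requires more than the values of their distribution functions at $1$ and $B$.

Fix $U$ and let $L=\max_{x,a,b}(U_{xa}-U_{xb})$. Choose $h>0$ and a positive integer $N$ with $hN>L$.

An *atom* is a couple $(z,\pi)$, where $z\in\{0,\dots,rN\}^n$ and $\pi$ is a permutation of $(0,\dots,r)$. At this atom, type $x$ takes the option $y_x(z,\pi)$ that maximises $U_{xy}+hz_y$, with ties going to the largest $\pi_y$. Each pair receives the label
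$$\ell_{ab}(z,\pi)=\begin{cases}(z_a-z_b,\ \operatorname{sgn}(\pi_a-\pi_b))&\text{if }|z_a-z_b|<N,\\ +\infty&\text{if }z_a-z_b\ge N,\\ -\infty&\text{if }z_a-z_b\le-N.\end{cases}$$
The negative of a label $(k,s)$ is $(-k,-s)$.

The unknowns are probability vectors $w_x$ on the atoms. They must satisfy
$$w_x(y_x=y)=p_{y|x}\quad\text{for all }x,y,$$
and those of the following constraints that correspond to $S$:

- for R1, $w_x$ does not depend on $x$;
- for R2, $w_x(\ell_{ab}=\lambda)=w_x(\ell_{ab}=-\lambda)$ for every pair and label;
- for R3, $w_x(\ell_{ab}=\lambda)$ does not depend on the pair, for every label;
- for R4, $w_x$ is invariant under simultaneous permutations of the coordinates of $z$ and $\pi$.

Let $Q_{h,N}(U)$ be the polytope of arrays $p$ for which this finite linear program is feasible. The next proposition is the main result.

**Proposition 1** (*Extendibility under all restrictions*). Let Assumptions 1 and 2 hold, and let $S$ be any subset of R1–R4.

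1. For every $U$ and $hN>L$, each point of $Q_{h,N}(U)$ is within $L/(hN)$ of $\bar P(U)$.
2. If in addition the entries of $U$ lie in $h\mathbb Z$, then $\bar P(U)\subseteq Q_{h,N}(U)$.
3. For every real $U$, $Q_{h,N}(U)\to\bar P(U)$ in Hausdorff distance as $h\to0$ and $hN\to\infty$.
4. For every $U$, $P(U)=\operatorname{ri}\bar P(U)$. Moreover, rational points are dense in $\mathcal U^*$.

In particular, when the entries of $U$ lie in $h\mathbb Z$,
$$U\in\mathcal U^*\iff p\in\operatorname{ri}\bigcap_{N>L/h}Q_{h,N}(U).$$

By part 4, rational values suffice to obtain sharp bounds on continuous functions of $U$.

**Remark 1** (*The role of positivity*). If densities may vanish, the attainable set lies between $P(U)$ and $\bar P(U)$. This follows by mixing each $F_x$ with a small amount of the standard normal law. Thus positivity affects only the relative boundary of $\bar P(U)$.

### 4.3 When grid search can be made finite

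Proposition 2 of GuS divides the parameter space into finitely many classes, independent of the data, on which membership in $\mathcal U^*$ is constant. Such a partition exists exactly when $P(U)$ takes finitely many values as $U$ varies.

To state the positive result, remove from $\mathbb R^n$ all hyperplanes
$$e_a-e_b=U_{xy}-U_{xy'},\qquad a\ne b,$$
and call the remaining components *cells*. Let $\Gamma$ contain all coordinate permutations if R4 is imposed, and only the identity otherwise. For a cell $C$ and $e\in C$, let $q^C_{y|x}$ be the fraction of $\tau\in\Gamma$ for which type $x$ chooses $y$ at the shock $\tau e$. This does not depend on the choice of $e\in C$.

**Proposition 2** (*Classification*). Let Assumptions 1 and 2 hold.

**(a)** Suppose that $\mathrm{R4}\in S$ or $S\subseteq\{\mathrm{R1}\}$. Under R1, $U\in\mathcal U^*$ if and only if $p=\sum_C\lambda_Cq^C$ for some strictly positive weights that sum to one. Without R1, the same test applies to each type separately. In either case, $P(U)$ depends only on the signs of the sums of at most $n$ terms of the form $U_{xy}-U_{xy'}$.

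**(b)** Suppose that $S=\{\mathrm{R2}\}$ or $S=\{\mathrm{R2},\mathrm{R3}\}$. Then $U\in\mathcal U^*$ if and only if all shares are positive and, for all $x$ and $y$,
$$p_{y|x}\ge\tfrac12\ \Longrightarrow\ U_{xy}>U_{xa}\ \text{ for all }a\ne y.$$

**(c)** In the four remaining cases, $P(U)$ can take infinitely many values with $r=2$. This happens with $|\mathcal X|=12$ for $\{\mathrm{R1},\mathrm{R2}\}$. It happens with $|\mathcal X|=2$ for $\{\mathrm{R3}\}$, $\{\mathrm{R1},\mathrm{R3}\}$, and $\{\mathrm{R1},\mathrm{R2},\mathrm{R3}\}$. In these last three examples, $\{(U,p):p\in P(U)\}$ is not semialgebraic.

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Projections of such sets are semialgebraic. Part (c) therefore rules out, in three cases, every linear program of fixed size whose coefficients are semialgebraic in $(U,p)$.

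The set $\{\mathrm{R1},\mathrm{R2},\mathrm{R3}\}$ is specification [2] of GuS. Their constraints are necessary, so their program gives valid outer bounds. But under this specification it is not sharp for all data, and their Proposition 2 fails for the sharp set. This conclusion does not involve R4. By Remark 1 and the proof of part (c), it does not depend on positivity either.

In the twelve cases covered by (a) and (b), $\mathcal U^*$ is a finite union of relatively open polyhedral cones. Bounds on linear functions of $U$ then require no grid.

### 4.4 Explicit bounds under exchangeability

**Proposition 3** (*Closed forms*). Let Assumptions 1 and 2 hold, and impose R4 but not R1. Fix a type with distinct shares $p_{(1)}>\dots>p_{(n)}>0$. Let $u_k$ be the utility of the option with share $p_{(k)}$.

**(a)** The condition $u_1>\dots>u_n$ is necessary for $u$ to lie in this type's identified set. It is sufficient if $p_{(2)}<1/n$.

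**(b)** If $p_{(2)}\ge\lfloor n^2/4\rfloor/(n(n-1))$, then $u_2>(u_1+u_n)/2$ is also necessary.

**(c)** When $r=2$, both thresholds equal $1/3$, and these necessary conditions are jointly sufficient.

## 5 Application

I revisit two simulation designs of GuS, using the Logit shares implied by their reported true values. As in their tables, $U_{x1}$ and $V_{1y}$ are normalised to those values. By Lemma 1, their specifications [5] and [6] both reduce to R4.

In DGP1 of their Table C.2, the true values are
$$(U_{11},U_{12},U_{21},U_{22})=(1.16,\,0.28,\,0.07,\,1.40),$$
$$(V_{11},V_{21},V_{12},V_{22})=(1.23,\,0.95,\,-0.55,\,1.36).$$
The middle share is $0.24$ for men of type 1 and $0.37$ for women of type 1. Proposition 3 gives the following sets.

| Parameter | GuS, specification [6] | Sharp set |
|---|---|---|
| $U_{12}$ | $[-1.15,\ 1.15]$ | $(0,\ 1.16)$ |
| $V_{21}$ | $[-1.22,\ 1.22]$ | $(0.615,\ 1.23)$ |
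| $\Phi_{12}$ | $[-1.70,\ 0.60]$ | $(-0.55,\ 0.61)$ |
| $\Phi_{21}$ | $[-1.15,\ 1.29]$ | $(0.685,\ 1.30)$ |

The endpoints of GuS come from a grid, so they may lie slightly inside the exact ones. The sign of $\Phi_{21}$ is now identified. For this design, Proposition 2(b) reproduces their rows [3] and [4] and explains why those rows coincide.

Their four-type design is calibrated to the 1950 cohort (Tables C.5 and C.6). Sorting is measured by $D_{ab}=\Phi_{aa}+\Phi_{bb}-\Phi_{ab}-\Phi_{ba}$. They report the whole real line for $D_{41}$ and $D_{31}$. The ranking in Proposition 3(a) already gives
$$D_{41}>0.35+3.73+0.42+4.16=8.66,$$
$$D_{31}>0.35+2.22+0.42+1.69=4.68.$$
It also gives $D_{43}>0$, so positive sorting among the most educated is identified in this design. I have not re-estimated their census application.

## 6 Conclusions

With one large separable market and positive shock densities, the sharp identified set under any combination of R1–R4 is determined by one family of linear programs. An exact finite description is available for twelve combinations, while a finite partition can fail for the other four.

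For those four, I have not determined whether some finite program is exact at each fixed rational $U$. Proposition 1 also gives no rate of convergence at general irrational values.

## Appendix: Proofs

Write $\|\nu\|$ for the total mass of $|\nu|$, and $\nu_{ab}$ for the image of $\nu$ under $e\mapsto e_a-e_b$. A convex set contains the relative interior of its closure (Rockafellar, 1970, Theorem 6.3), so
$$\operatorname{ri}\bar P(U)\subseteq P(U).\tag{2}$$

Without R1, the sets $P(U)$, $Q_{h,N}(U)$, and $\mathcal U^*$ are products over types. For Propositions 1 and 2(a), it therefore suffices to consider one or more types that share a law $F$ and weights $w$.

### A.1 Proof of Lemma 1

Let $\tau$ exchange coordinates $y$ and $y+1$. Then $\Delta^{y+1}\epsilon=\Delta^y(\tau\epsilon)$, and $\Delta^y\epsilon$ determines all differences. Thus these two vectors have the same law exactly when the law of the differences is invariant under $\tau$. Such transpositions generate all permutations. Averaging $F_x$ over permutations then leaves the law of the differences unchanged. ∎

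### A.2 A repair lemma

The next lemma turns approximate restrictions into exact ones.

**Lemma A.1** (*Repair*). Let $\mu$ be a probability measure on $\mathbb R^n$. Let $\{G_{ab}\}$ be probability measures on $\mathbb R$ that satisfy whichever of R2 and R3 are imposed. Put $\delta=\sum_{(a,b)}\|\mu_{ab}-G_{ab}\|$. There are laws $F^k$ with positive densities that satisfy the same restrictions exactly and such that, for every open set $O$,
$$\liminf_k F^k(O)\ge\frac{\mu(O)}{1+2\,n!\,\delta}.$$

**Step 1.** This step corrects one pair while barely changing the others.

Let $\sigma$ be a finite signed measure on $\mathbb R$ with total mass zero, and let $\varphi_s$ be the $N(0,2s^2)$ density. The convolution $\sigma*\varphi_s$ has density $\int[\varphi_s(\cdot-t)-\varphi_s]\,d\sigma(t)$. By dominated convergence, its norm tends to zero as $s\to\infty$.

Fix a pair $(a,b)$. Give $t$ the measure $\sigma$, give the coordinates $(e_y)_{y\ne a}$ the product $N(0,s^2)$ measure, and set $e_a=e_b+t$. The resulting signed measure on $\mathbb R^n$ has norm at most $\|\sigma\|$. Its image is $\sigma$ for the pair $(a,b)$, and zero for every pair not containing $a$. For the other pairs containing $a$, the image is $\sigma*\varphi_s$ or its reflection.

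**Step 2.** This step corrects all pairs exactly.

Apply Step 1 to each $\sigma_{ab}=G_{ab}-\mu_{ab}$, with $s$ large, and add the results. The sum has norm at most $\delta$. It leaves residuals of mass zero whose norms total at most $\delta/2$. Repeat with the residuals and sum the resulting series. This gives a signed measure $\nu$ with mass zero, $\|\nu\|\le2\delta$, and $(\mu+\nu)_{ab}=G_{ab}$ for every pair.

**Step 3.** This step restores positivity.

Let $\kappa$ be the sum of the images of $|\nu|$ under all $n!$ coordinate permutations. Then $\kappa\ge|\nu|$, and all the $\kappa_{ab}$ equal one symmetric measure. Hence
$$\mu'=\frac{\mu+\nu+\kappa}{1+n!\,\|\nu\|}$$
is a probability measure that satisfies the restrictions and dominates $\mu/(1+2\,n!\,\delta)$.

Let $F^k=\mu'*N(0,I/k)$. This convolves every pair law with the same symmetric law, so the restrictions persist. The density of $F^k$ is positive and $F^k\to\mu'$ weakly. The portmanteau theorem gives the inequality. ∎

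### A.3 Proof of Proposition 1

Steps 1–3 extend a solution of the program and prove part 1. Step 4 rounds an admissible law and proves parts 2 and 3. Steps 5 and 6 prove part 4. Replacing $U$ by $U/h$, take $h=1$, so that $N>L$.

**Step 1.** This step builds a shock that reproduces most choices.

Let $w$ solve the program for $p$, and let $M>1$. Draw the following independently:

- an atom $(z,\pi)$ from $w$;
- $\theta$ uniformly from $\{0,\dots,N-1\}$;
- $T$ and $T'$, each with logarithm uniform on $[\log M,2\log M]$.

Define
$$c_y=\left\lfloor\frac{z_y+\theta}{N}\right\rfloor,\qquad e_y=z_y+Tc_y+\frac{\pi_y}{T'},$$
and let $\mu^M$ be the law of $e$. If $z_a-z_b=k$, then
$$\Pr(c_a\ne c_b\mid z,\pi)=\min(|k|/N,1).\tag{3}$$
On that event, $c_a-c_b$ has the sign of $k$.

The option $y_x=y_x(z,\pi)$ satisfies $\max_yz_y-z_{y_x}\le L$. By (3), $c_{y_x}=\max_yc_y$ with probability at least $1-L/N$.

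On this event, $y_x$ is the unique maximiser of $U_{xy}+e_y$ when $M$ is large. Indeed, the term $Tc_y$ weakly favours $y_x$. A strict advantage in $U_{xy}+z_y$ eventually exceeds $r/M$, uniformly over the finitely many atoms. A tie is resolved in favour of $y_x$ by $\pi$.

Let $O_{xy}$ be the open set of shocks in (1), and let $g_{xy}=\Pr(y_x=y,\ c_y=\max_ac_a)$, which does not depend on $M$. For large $M$,
$$\mu^M(O_{xy})\ge g_{xy},\qquad p_{y|x}\ge g_{xy},\qquad\sum_yg_{xy}\ge1-L/N.\tag{4}$$

**Step 2.** This step shows that, asymptotically, each pair law depends only on the law of its label.

For $\alpha>0$ and $\beta\in\mathbb R$,
$$\|\operatorname{law}(\alpha T+\beta)-\operatorname{law}(T)\|\le\frac{2|\log\alpha|}{\log M}+\frac{2|\beta|}{\alpha M\log M}.\tag{5}$$
The first term comes from translating the uniform law of $\log T$. The second holds because the density of $\alpha T$, as a function on $\mathbb R$, has total variation $2/(\alpha M\log M)$.

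Condition on $(z,\pi,\theta)$, and write $k=z_a-z_b$, $m=\pi_a-\pi_b$, and $j=c_a-c_b$. These integers are bounded independently of $M$, and $m\neq0$.

If $j=0$, then $e_a-e_b=k+m/T'$. By (5) applied to $T'/|m|$, its law is within $o(1)$ in norm of the law of $k+\operatorname{sgn}(m)/T$.

If $j\ne0$, then $e_a-e_b=jT+k+m/T'$. Conditioning also on $T'$ and using (5), its law is within $o(1)$ of the law of $\operatorname{sgn}(j)T$.

Define $K_{\pm\infty}=\operatorname{law}(\pm T)$ and
$$K_{(k,s)}=\Big(1-\frac{|k|}N\Big)\operatorname{law}\Big(k+\frac sT\Big)+\frac{|k|}N\operatorname{law}\big(\operatorname{sgn}(k)T\big).$$
Put $G_{ab}=\sum_\lambda w(\ell_{ab}=\lambda)K_\lambda$. By (3) and the two cases above,
$$\delta_M:=\sum_{(a,b)}\|\mu^M_{ab}-G_{ab}\|\to0\quad\text{as }M\to\infty.$$
The measure $K_\lambda$ does not depend on the pair, and $K_{-\lambda}$ is its reflection. The constraints on $w$ therefore make $\{G_{ab}\}$ satisfy whichever of R2 and R3 are imposed.

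**Step 3.** This step proves part 1.

If R4 is not imposed, apply Lemma A.1 to $\mu^M$. If R4 is imposed, $\mu^M$ is exchangeable, so the laws $\mu^M*N(0,I/k)$ are admissible and satisfy the lemma's inequality.

In either case, (4) and compactness give a point of $\bar P(U)$ that dominates $g/(1+2\,n!\,\delta_M)$. Letting $M\to\infty$ gives $\bar p\in\bar P(U)$ with $\bar p\ge g$. For each type, $p$ and $\bar p$ thus share mass at least $1-L/N$. Their distance is at most $L/N$.

**Step 4.** This step rounds an admissible law.

Draw $\epsilon$ from it, and draw $\theta$ independently and uniformly from $[0,1)$. Write $\epsilon_y+\theta=z_y+\rho_y$, with $z_y\in\mathbb Z$ and $\rho_y\in[0,1)$. Let $\pi$ record the ranks of the $\rho_y$, which are almost surely distinct.

Given $\epsilon$, each $\rho_b$ is uniform. If $D=\epsilon_a-\epsilon_b\in(k,k+1)$, it follows that
$$\big(z_a-z_b,\operatorname{sgn}(\pi_a-\pi_b)\big)=\begin{cases}(k,+1)&\text{with probability }k+1-D,\\(k+1,-1)&\text{with probability }D-k.\end{cases}$$
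This rule is the same for all pairs and commutes with a change of sign. The labels therefore inherit R2 and R3.

Next subtract $\min_yz_y$ from $z$. Shorten to $N$ every gap between consecutive ordered coordinates that exceeds $N$. The result lies in $\{0,\dots,rN\}^n$ and has the same labels. It also has the same choices: options at least $N$ below the largest coordinate are never chosen, and differences among the others are unchanged.

Every operation commutes with permutations, so R4 is inherited as well. The law of the resulting atom satisfies all the constraints for $S$.

Suppose $U$ is integer valued. Then $U_{xy}+\epsilon_y+\theta$ has integer part $U_{xy}+z_y$ and fractional part $\rho_y$. Hence $y_x(z,\pi)$ is exactly the choice at $\epsilon$. This gives $P(U)\subseteq Q_{1,N}(U)$. Since $Q_{1,N}(U)$ is closed, part 2 follows.

For general $U$, return to the original units. Rounding can change the choice only if two of the utilities $U_{xy}+\epsilon_y$ are within $h$ of each other. The probability of this event does not depend on $N$ and tends to zero with $h$. For any $\eta>0$, apply this to a finite $\eta$-net of $\bar P(U)$ consisting of points of $P(U)$. Together with part 1, this proves part 3.

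**Step 5.** This step shows that $P(U)$ is relatively open.

Under R4, this follows from Proposition 2(a), whose proof does not use Proposition 1. Indeed, the strictly positive mixtures of finitely many points form the relative interior of their convex hull (Rockafellar, 1970, Theorem 6.6).

Suppose now that R4 is not imposed. Let $A(U)$ be the affine space of arrays whose rows sum to one and agree for types with equal utility vectors. It contains $P(U)$. Take $p\in P(U)$, generated by a density $f$, and fix a type $x$ and options $a\ne b$.

Choose intervals $(\alpha_y,\beta_y)$, and write $I_{x'y}=U_{x'y}+(\alpha_y,\beta_y)$, so that the following hold:

- All the $I_{xy}$ contain zero. Among them, $I_{xa}$ has the largest left endpoint and $I_{xb}$ has the smallest right endpoint.
- If $U_{x'\cdot}\ne U_{x\cdot}$, the intervals $I_{x'y}$ have no common point.
- For each type, the $2n$ endpoints are distinct.

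The second condition holds for short enough intervals, because $U_{x'\cdot}-U_{x\cdot}$ is not constant. The third holds after a small perturbation.

For a vertex $v$ of the box $\prod_y[\alpha_y,\beta_y]$, let $s(v)=(-1)^{\#\{y:v_y=\alpha_y\}}$. Summing first over the coordinates other than $y$ gives
$$\sum_vs(v)\,\mathbf 1\{x'\text{ chooses }y\text{ at }v\}=(-1)^r(\chi^+-\chi^-).\tag{6}$$
Here $\chi^+$ indicates that the right endpoint of $I_{x'y}$ lies in all the other intervals of type $x'$, and $\chi^-$ does the same for the left endpoint. Thus (6) equals $(-1)^r(\mathbf 1\{y=b\}-\mathbf 1\{y=a\})$ when $U_{x'\cdot}=U_{x\cdot}$, and zero otherwise.

Choose a ball $W$ around zero so small that the sets $v+W$ are disjoint and all choices are constant on each. Let $\gamma(t)=\mathbf 1_W(t)\min_vf(v+t)$. By Assumption 2, its integral is positive. Define
$$f_\pm=f\pm\tfrac12\sum_vs(v)\,\gamma(\cdot-v).$$
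Then $f_\pm\ge f/2$. Integrating out any one coordinate cancels the sum. Since $n\ge3$, $f_\pm$ have the same bivariate marginals as $f$ and are admissible.

By (6), these densities move probability in both directions between $a$ and $b$, and only for types with utility vector $U_{x\cdot}$. Such directions span the direction space of $A(U)$. By convexity, $P(U)$ is open in $A(U)$. With (2), this gives $P(U)=\operatorname{ri}\bar P(U)$.

**Step 6.** This step proves the density of rational points.

Under R4, Proposition 2(a) makes $\mathcal U^*$ a union of relatively open cones defined by integer linear conditions. Rational points are dense in each.

Otherwise, take $U\in\mathcal U^*$. By Step 5, finitely many admissible laws generate the vertices of a full-dimensional simplex in $A(U)$ with $p$ in its interior. Take a rational $U'$ near $U$ with the same pattern of equal rows, so that $A(U')=A(U)$. The vertices depend continuously on the utilities, because the laws have densities. For $U'$ close enough, the simplex still contains $p$, so $U'\in\mathcal U^*$. ∎

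### A.4 Proof of Proposition 2

**Step 1.** This step proves (a).

By Lemma 1, an admissible law $F$ may be taken to be $\Gamma$-invariant. It then generates $\sum_CF(C)q^C$, and every $F(C)$ is positive. Conversely, given positive weights, choose a density that is positive on every cell and gives $C$ mass $\lambda_C$. Its average over $\Gamma$ is admissible and generates $\sum_C\lambda_Cq^C$.

A cell is specified by a feasible choice of strict signs for the expressions $e_a-e_b-(U_{xy}-U_{xy'})$. These signs determine $q^C$. A finite system of inequalities $e_a-e_b<t$ is feasible exactly when the bounds $t$ have a positive sum around every simple directed cycle. Such a cycle has at most $n$ edges. The feasible sign choices, and hence $P(U)$, therefore depend only on the stated sums.

**Step 2.** This step proves (b). Fix a type and omit its index.

Positivity of the shares is necessary by Assumption 2. If $U_a\ge U_y$ for some $a\ne y$, choosing $y$ requires $\epsilon_y>\epsilon_a$. This event has probability $1/2$. A third option is chosen on a part of it with positive probability, so $p_y<1/2$.

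For sufficiency, let $\iota_y$ denote the $y$-th unit vector. Given $a\ne b$, take a permutation $\sigma$ of $(0,\dots,r)$ with $\sigma_a=r$ and $\sigma_b=0$. Put mass $1/2$ on each of $z=N\sigma$ and $z=N(r-\sigma_y)_y$, with any $\pi$. Every label equals $+\infty$ or $-\infty$ with equal probability. Hence $(\iota_a+\iota_b)/2\in Q_{1,N}(U)$ for all $N>L$. By part 1 of Proposition 1, this point lies in $\bar P(U)$.

If $U$ has a unique maximiser $t$, then $\iota_t\in\bar P(U)$, as small i.i.d. normal shocks show.

Let $K$ be the set of probability vectors with $p_y\le1/2$ for every $y$ that is not a unique maximiser of $U$. At a vertex of $K$, at most one coordinate is strictly between its bounds. All coordinates then lie in $\{0,1/2,1\}$, so each vertex is one of the points just constructed. Thus $K\subseteq\bar P(U)$. The conditions in (b) place $p$ in the interior of $K$ within the hyperplane $\sum_yp_y=1$, and (2) applies.

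**Step 3.** This step sets up (c).

Let $r=2$, $\xi=\epsilon_1-\epsilon_2$, and $\zeta=\epsilon_2-\epsilon_0$. The three pair differences are $\xi$, $\zeta$, and $\xi+\zeta$. A law for $(\xi,\zeta)$ is viewed as a law for $\epsilon$ by setting $\epsilon_0=0$.

A type with $(U_{x1},U_{x2})=(-s-t,-t)$ chooses option 2 with probability
$$H(s,t)=\Pr(\xi<s,\ \zeta>t).$$
For $B>4$, I define below a value $U^B$ and a linear function $J$ of the shares that does not depend on $B$. Let $m(B)$ be the supremum of $J$ over $P(U^B)$. If $m(B)<1$ for all $B$ and $m(B)\to1$, then $P(U^B)$ takes infinitely many values.

**Step 4.** This step treats the three cases that contain R3.

Without R2, give both types $(s,t)=(B,1)$ and let $J=H(B,1)$. With R1–R3, give the types $(B,-B)$ and $(1,-1)$, and let $J=H(B,-B)-H(1,-1)$. Define
$$E=\{\xi\zeta>0,\ 1<|\xi|<B,\ 1<|\zeta|<B\}.$$
I first show that
$$\Pr(E^c)\le4(1-J).\tag{7}$$

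Without R2, the event $\{\xi<B,\zeta>1\}$ fails with probability $1-J$. By R3, each of $\{\xi\le1\}$ and $\{\zeta\ge B\}$ has probability at most $1-J$. This gives (7).

With R1–R3, put $\delta_1=H(1,-1)$ and $\delta_2=1-H(B,-B)$. The events $\{\xi<0<\zeta\}$ and $\{\zeta<0<\xi\}$ have equal probability, which is at most $\delta_1$. Also,
$$\Pr(|\xi|\le1)=\Pr(\xi<1)+\Pr(\zeta>-1)-1\le\delta_1,\qquad\Pr(|\xi|\ge B)\le2\delta_2.$$
The same bounds hold for $\zeta$. Summing gives (7).

Let $\psi(t)=\log\min\{\max(|t|,1),2B\}$. By R3, the variable
$$\psi(\xi+\zeta)-\tfrac12\psi(\xi)-\tfrac12\psi(\zeta)$$
has mean zero. It is at least $\log2$ on $E$, by the inequality of arithmetic and geometric means. Elsewhere it is at least $-\log(2B)$. Hence $\Pr(E^c)\ge\log2/\log(4B)$.

For the opposite bound, let $\log T$ be uniform on $(0,\log B)$ and set $\xi=\zeta=T$. If R2 is imposed, multiply both by one independent fair sign. Take every $G_{ab}$ to be the law of $\xi$, so that $\delta=2\log2/\log B$ in Lemma A.1.

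This law is concentrated on the open set $O=(1,B)^2$ without R2, and on $O=E$ with R2. In each case $J\ge\Pr(O)$ under any law common to the types. Lemma A.1 and (7) give
$$\frac{\log2}{4\log(4B)}\le1-m(B)\le\frac{24\log2}{\log B}.\tag{8}$$

Suppose $\{(U,p):p\in P(U)\}$ were semialgebraic. By the Tarski–Seidenberg theorem, so would be $m$ and the function
$$\phi(t)=\inf\{B>4:1-m(B)\le1/t\},\qquad t>1.$$
By (8), $\phi$ is finite and $\phi(t)\ge2^{t/4}/4$. But a semialgebraic function on a half-line is eventually bounded by a polynomial (Bochnak, Coste, and Roy, 1998, Proposition 2.6.1). This is a contradiction.

**Step 5.** This step treats $S=\{\mathrm{R1},\mathrm{R2}\}$.

Let $O=O_1\cup O_2$, where
$$O_1=\{1<\xi<2,\ |\zeta|<B\},\qquad O_2=\{-2<\xi<-1,\ 2B<|\zeta|<3B\}.$$
This is a disjoint union of three rectangles. Assign one type to each of the twelve corners. Then $J=\Pr(O)$ is a fixed signed sum of the twelve values of $H$.

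Suppose $m(B)=1$. Admissible laws of $(\xi,\zeta)$ with $\Pr(O)\to1$ form a tight sequence. A weak limit is concentrated on $\bar O$, and under it $\xi$, $\zeta$, and $\xi+\zeta$ are symmetric.

Since $B>4$, within $\bar O$ the set $\bar O_1$ coincides with both $\{|\zeta|\le B\}$ and $\{|\xi+\zeta|\le B+2\}$. Symmetry gives
$$\mathbb E[\zeta\,\mathbf 1_{\bar O_1}]=\mathbb E[(\xi+\zeta)\mathbf 1_{\bar O_1}]=0.$$
Thus $\mathbb E[\xi\,\mathbf 1_{\bar O_1}]=0$, so $\bar O_1$ has probability zero. Then $\xi<0$ almost surely, which contradicts symmetry. Hence $m(B)<1$.

Finally, consider the equal mixture of two laws. Under the first, $\xi=3/2$ and $\zeta$ is uniform on $(-B,B)$. Under the second, $\xi=-3/2$ and $\zeta$ is uniform on $\{2B<|\zeta|<3B\}$. The mixture is concentrated on $O$, and both $\xi$ and $\zeta$ are symmetric. The laws of $\xi+\zeta$ and $\zeta$ differ in norm by at most a constant times $1/B$. Using the law of $\zeta$ as the target for $\xi+\zeta$, Lemma A.1 gives $m(B)\to1$. ∎

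### A.5 Proof of Proposition 3

Number the options by their shares. An exchangeable law under which the maximiser is almost surely unique generates a point of $\bar P(U)$, by adding small i.i.d. normal noise.

**Step 1.** This step proves (a).

If $u_j\ge u_k$, exchanging the two shocks maps the event that $k$ is chosen into the event that $j$ is chosen. Thus $p_{(j)}\ge p_{(k)}$, which proves necessity.

Now let $u_1>\dots>u_n$ and set $u_{n+1}=-\infty$. Give one uniformly chosen option a shock $t\in(u_1-u_k,\ u_1-u_{k+1})$, and give the others zero. The resulting shares are
$$v^k=\tfrac1n(n-k+1,1,\dots,1,0,\dots,0),$$
with $k$ nonzero entries. The points $v^1,\dots,v^n$ are affinely independent, so $\bar P(U)$ has full dimension. The interior of their convex hull is $\{1/n>p_{(2)}>\dots>p_{(n)}>0\}$. Sufficiency follows from (2).

**Step 2.** This step proves (b).

Suppose $u$ is strictly ordered and $u_1-u_2\ge\gamma$, where $\gamma=u_2-u_n$. Take $e$ in a cell. Call a coordinate *high* if it exceeds $\max_ye_y-\gamma$, and let $m$ be the number of high coordinates.

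Under any permutation of $e$, option 2 can be chosen only if its shock is high and the shock of option 1 is not. Its share is therefore at most
$$\frac{m(n-m)}{n(n-1)}\le\frac{\lfloor n^2/4\rfloor}{n(n-1)}.$$
By Proposition 2(a), this bound holds throughout $P(U)$. It is strict there, because $P(U)$ is relatively open and has full dimension. This proves (b).

**Step 3.** This step proves (c).

Let $n=3$. By Step 1, it remains to prove sufficiency when $0<u_1-u_2<u_2-u_3$. Choose $s$ strictly between these two gaps, and permute $(0,-s,-t)$ uniformly, with $t$ large. Option 3 is never chosen. Between options 1 and 2, the larger shock wins.

Thus $(\frac12,\frac12,0)\in\bar P(U)$. Together with $v^1=(1,0,0)$ and $v^3=(\frac13,\frac13,\frac13)$, it spans a triangle whose interior contains every strictly ordered positive share vector. By (2), each such vector lies in $P(U)$. ∎
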